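# Learning One-hidden-layer ReLU Networks from Class Labels in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary classification in which the label is the sign of a one-hidden-layer ReLU network with $k\le d$ neurons and the input is standard Gaussian. The learner sees random examples and never the real-valued output. Suppose the weight matrix has condition number $\kappa$, the output bias is not negligible, and at least four neurons are not negligible. We learn the classifier to error $\epsilon$ in time $\Lambda^{O(\kappa^2)}$, where $\Lambda$ bounds $d$, $\kappa$, $1/\epsilon$ and the sizes of the parameters. The output weights may have either sign. If every neuron visibly bends the decision boundary, the time is polynomial in $\kappa$ as well, and when the hidden biases are zero we also recover all the parameters. To our knowledge, these are the first guarantees for this model that are *polynomial* in both the width and the accuracy.

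## 1 Introduction

Regression with a one-hidden-layer network is well understood when the input is Gaussian and the weights are linearly independent. Zhong, Song, Jain, Bartlett and Dhillon [ZSJBD17] show that the Hessian of the squared loss is positive definite at the ground truth, and they reach the resulting basin by decomposing moment tensors. They treat classification only by reduction to regression, which needs a teacher who reveals real values.

Without such a teacher the moments lose their low rank, because the sign couples all the neurons. The decision boundary can have exponentially many flat pieces, and a sample of polynomial size need not meet any of them twice. The available general methods take time exponential in $k$ or in a power of $1/\epsilon$. We ask whether a well-conditioned ReLU classifier can be learned from its labels in polynomial time.

We answer this and, like [ZSJBD17], prove positive definiteness at the ground truth by taking the pre-activations as coordinates, so that the neurons decouple. We work with a different unknown, namely a differential operator that annihilates the label function. The loss is exactly quadratic in this unknown, so there is no basin to find. Like them, we also use a comparison of a correlated Gaussian density with a product density. They apply it to all $k$ coordinates, at a cost that can be exponential in $k$. We need it for only three.

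The paper makes three contributions.

1. We construct a quadratic loss on second-order operators from moments of constant degree. It vanishes at one explicit operator per neuron, and it has inverse-polynomial curvature in the directions that determine the neuron's hyperplane (Theorem 4.1).
2. We extract the hyperplanes from the approximate minimizers without assuming a spectral gap (Theorem 5.1).
3. We show that for bounded $\kappa$, each neuron is either found in this way or can be replaced by an affine function. This gives a polynomial-time learner (Theorem 6.1). We also prove parameter recovery (Theorem 6.2).

## 2 Related Work

### 2.1 Real-valued Labels

Polynomial-time recovery under non-degeneracy is studied in [JSA15, ZSJBD17, BJW19, ATV21]. For positive output weights, [DDWZ26, Zhe26] remove the conditioning assumption. All these methods rely on the conditional mean of the label being a sum over neurons. So does the classification result of [FCL20], where the probability of a positive label is an average of hidden units.

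### 2.2 Class Labels and Nonlinear Outputs

Polynomial regression applies to our model through Gaussian surface area, but its exponent grows polynomially in $1/\epsilon$ [KOS08, PSW26]. Algorithms for deep networks and multi-index models search the relevant subspace, which takes time exponential in $k$ [CKM21, DIKZ25, DIKR25].

Two polynomial-time results allow a nonlinear output. Goel and Klivans [GK19] treat sigmoids of bounded norm that feed a smooth output unit. Goel and Panigrahy [GP19], whose setting is closest to ours, recover the first layer beneath a polynomial with substantial linear terms. They need hidden thresholds of order $\sqrt{\log d}$, so that neurons rarely fire. We allow neurons that fire half the time, and our output is discontinuous. With adaptive queries, [CCHRS25] extract networks by locating bends of the decision boundary. We detect the same bends from random examples.

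Some non-degeneracy is needed. With parallel weight vectors, the class contains the moment-matching functions behind the statistical query lower bounds of [DKZ20]. With one more hidden layer and a ReLU output, learning is cryptographically hard even for polynomially conditioned weights [DSV23].

### 2.3 Annihilating Operators

The idea of solving for an annihilating operator from moments is not ours. Batenkov [Bat09] uses it to locate the jumps of univariate functions, and Lasserre and Putinar [LP15] use Stokes' formula to recover algebraic boundaries. The degree of the moments they need grows with the number of pieces, which is exponential here. First-order annihilators are also used to recover hidden linear maps [Kay12]. What we add is a family of constant-degree annihilators for ReLU classifiers, with a curvature bound and a rounding procedure that are stable in high dimension.

**Roadmap.** Section 3 gives the model. Section 4 states the curvature bound, Section 5 finds the hyperplanes, and Section 6 gives the learning guarantees. All proofs are in the appendices.

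## 3 Problem Formulation

We receive independent samples
$$x\sim\mathcal N(0,I_d),\qquad y=\mathbf 1\{h(x)>0\},\qquad h(x)=\theta+\sum_{i=1}^k v_i\,(z_i)_+,\qquad z_i=w_i^\top x+b_i,$$
where $\|w_i\|=1$. The goal is a classifier with error at most $\epsilon$. The following property is assumed throughout.

**Property 3.1.** Each $w_i$ is at distance at least $1/\kappa$ from the span of the others. The learner knows $\kappa\ge1$ and a number $\Lambda\ge2$ that bounds $d,\ \kappa,\ 1/\epsilon,\ |v_i|,\ |b_i|,\ |\theta|$ and $1/|\theta|$.

The next property is assumed only where stated.

**Property 3.2.** At least four neurons satisfy $|v_i|\ge1/\Lambda$ and $b_i^2\le\log\Lambda$.

The usual condition number of $[w_1,\dots,w_k]$ is a valid choice of $\kappa$. For $k\le d/2$ random directions, $\kappa=O(1)$ with high probability.

Neuron $i$ bends the decision boundary along $\{z_i=0,\ h=0\}$. Let $\nu_i$ be the Gaussian measure multiplied by $\delta(z_i)\delta(h)$. Writing $\varphi$ for the standard normal density, this means
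$$\int\psi\,d\nu_i=\varphi(b_i)\lim_{s\downarrow0}\frac1s\,\mathbb E\big[\psi(x)\mathbf 1\{-s<h<0\}\ \big|\ z_i=0\big].$$
On every face of the arrangement of hyperplanes, $h$ is affine and is either nonconstant or equal to $\theta\ne0$. Hence the limit exists, and it is unchanged when $h$ is replaced by $-h$.

**Definition 3.3.** Let $\bar x=(1,x)$ and $\ell_i=(b_i,w_i)$. The *visibility* of neuron $i$ is
$$\tau_i=|v_i|\min_{a\perp\ell_i,\ \|a\|=1}\int(a^\top\bar x)^2\,d\nu_i .$$

Let $h_i=h-v_i(z_i)_+$ be the network with neuron $i$ deleted.

**Theorem 3.4.**

(a) Suppose that, conditioned on $z_i=0$, the label disagrees with every halfspace and every constant with probability at least $\alpha$. Then $\tau_i\gtrsim|v_i|\varphi(b_i)\alpha^3/\Lambda^2$.

(b) Assume Property 3.2 and let $0<\alpha\le1/\Lambda$. Suppose $|v_i|\ge\alpha$, $b_i^2\le2\log(20/\alpha)$, and both $\Pr[h_i>0]$ and $\Pr[h_i<0]$ are at least $2\alpha$. Then $\tau_i\ge\alpha^{O(\kappa^2)}$.

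The proof is in Appendix C.

## 4 Positive Definiteness of the Operator Loss

Extend $w_1,\dots,w_k$ by an orthonormal basis $w_{k+1},\dots,w_d$ of their orthogonal complement, and set $v_i=b_i=0$ for $i>k$. Put $\ell_0=(\theta,0)$. Since $\theta\neq0$, the vectors $\ell_0,\dots,\ell_d$ form a basis of $\mathbb R^{d+1}$. Let $u_0,\dots,u_d$ be the dual basis. For $X\in\mathbb R^{d+1}$ define
$$z_i=\ell_i^\top X,\qquad \partial_i=u_i^\top\nabla,\qquad H=z_0+\sum_{i\ge1}v_i(z_i)_+,\qquad F=\mathbf 1\{H>0\}.$$
For every $X_0>0$, $F(X_0\bar x)$ is the label of $x$. This lift makes the output bias a coordinate, so we can differentiate in it.

Let $\mathcal Q$ be the space of quadratic forms on $\mathbb R^{d+1}$, viewed as symmetric matrices with the Frobenius norm. We consider operators
$$D=\sum_{t=0}^dX_t\,A_t(\nabla),\qquad A_t\in\mathcal Q,\qquad\|D\|^2=\sum_t\|A_t\|^2 .$$
Write $D_X=\sum_tX_tA_t\in\mathcal Q$ and $D[\xi]=(A_t(\xi))_t\in\mathbb R^{d+1}$. Then $D_X(\xi)=D[\xi]^\top X$.

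Let $\gamma$ be the standard Gaussian density on $\mathbb R^d$, and let $\chi(s)\propto e^{-s-1/s}$ be a probability density on $(0,\infty)$. Define
$$\Omega(X_0\bar x)=X_0^{-d}\chi(X_0)\gamma(x),\qquad \psi_{j,\mathbf n}(X_0\bar x)=X_0^{\,j}\,x^{\mathbf n}\,\Omega(X_0\bar x),$$
for integers $j$ and multi-indices $\mathbf n$. Extended by zero to $X_0\le0$, these are Schwartz functions. With derivatives taken in the sense of distributions, set
$$\mathcal LD=\big(\langle DF,\psi_{j,\mathbf n}\rangle\big)_{|j|\le18,\ |\mathbf n|\le18}.$$
Our loss is $\|\mathcal LD\|^2$.

**Theorem 4.1.**

(a) The entries of $\mathcal L$ are known linear combinations of the moments $\mathbb E[yx^{\mathbf n}]$ with $|\mathbf n|\le24$. The coefficients are at most $d^{O(1)}$ in absolute value.

(b) Let $Q_i=\partial_i(\partial_i-v_i\partial_0)$. Then $z_iQ_iF=0$ for $1\le i\le d$.

(c) For every $D$ and every $i\le k$,
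$$\tau_i\cdot\operatorname{dist}\big(D[\ell_i],\ \operatorname{span}\ell_i\big)\le\Lambda^{O(1)}\|\mathcal LD\|.$$

**Remark 4.2.** As a quadratic form, $Q_i(\ell_i)=1$. By (b), at any point $X$ off the hyperplane $z_i=0$, some minimizer has $D_X=Q_i$. By (c), if $\tau_i>0$ then every minimizer has $D_X(\ell_i)=0$ on that hyperplane. So the space of attainable forms changes abruptly there, and this is what we detect.

The proof of Theorem 4.1 is in Appendix D.

## 5 Resolvent Methods for Initialization

### 5.1 Algorithm

Fix a visibility level $\tau\in(0,1]$. Let $K_0=(\Lambda/\tau)^C$ for a large absolute constant $C$, and let $0<\eta\le1/K_0$.

**Algorithm 1 (Finding the hyperplanes).**

1. Estimate $\mathcal L$ by $\widehat{\mathcal L}$, with error at most $\eta^2$ in operator norm.
2. Let $\mathcal K$ be the span of the eigenvectors of $\widehat{\mathcal L}^\top\widehat{\mathcal L}$ with eigenvalue at most $\eta^2$.
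3. Define $M(x):\mathcal K\to\mathcal Q$ by $M(x)D=D_{\bar x}$. In a fixed orthonormal basis of $\mathcal Q$, put
$$R(x)=\eta^2\big(\eta^2I+M(x)M(x)^\top\big)^{-1}.$$
4. Draw $\lceil64\Lambda K_0\log(100d)/\eta\rceil$ unlabeled probes $x\sim\mathcal N(0,\Lambda^2I_d)$.
5. At each probe, take the entry $r$ of $R$ with the largest $\|\nabla r(x)\|$. If this norm is at least $T=1/(2K_0^2\eta)$, output $\hat w=\nabla r(x)/\|\nabla r(x)\|$ and $\hat b=-\hat w^\top x$.

### 5.2 Theoretical Analysis

**Theorem 5.1.** Algorithm 1 uses $(\Lambda/(\tau\eta))^{O(1)}$ samples and time. With probability at least $0.97$, it outputs at most $(\Lambda/\tau)^{O(1)}$ pairs, and for every $i$ with $\tau_i\ge\tau$ one of them is within $(\Lambda/\tau)^{O(1)}\eta$ of $\pm(w_i,b_i)$.

Nothing is assumed about the visibility of the other neurons. The proof is in Appendix E.

## 6 Global Guarantees

**Algorithm 2 (Learning the classifier).** Run Algorithm 1 and discard the pairs with $|\hat b|>2\Lambda$. Consider linear combinations $g$ of the features $1$, $x_1,\dots,x_d$ and $(\hat w^\top x+\hat b)_+$, with coefficients in a ball of radius $\Lambda^{O(1)}$. Minimize the hinge loss $\mathbb E(1-(2y-1)g(x))_+$ over them by stochastic subgradient descent, and return the result $\hat h$.

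An affine function is a difference of two ReLUs, so $\hat h$ is itself a one-hidden-layer ReLU network.

**Theorem 6.1 (Learning).** For suitable parameters, Algorithm 2 returns $\hat h$ with $\Pr[\mathbf 1\{\hat h(x)>0\}\ne y]\le\epsilon$, with probability at least $0.9$. Its sample size and running time are

(a) $\Lambda^{O(\kappa^2)}$, if Property 3.2 holds;

(b) $(\Lambda/\tau)^{O(1)}$, if $\tau_i\ge\tau$ for all $i\le k$.

Part (a) makes no visibility assumption.

**Theorem 6.2 (Recovery).** Suppose $b_i=0$ and $\tau_i\ge\tau$ for all $i\le k$. With $(\Lambda/\tau)^{O(1)}$ samples and time, and with probability at least $0.9$, one can find the sign of $\theta$ and, up to permutation, every $w_i$ and every $v_i/|\theta|$ to accuracy $\epsilon$.

This is the ReLU network of [ZSJBD17], observed only through a nonzero threshold. The labels do not determine its overall scale.

Some condition like visibility is necessary for recovery. Suppose $\theta>0$ and $v_k$ is the only negative weight. Replacing $(z_k)_+$ by $z_k$ then leaves the labels unchanged. The identity $(z_1)_+=(-z_1)_++z_1$ lets us reverse $w_1$ and absorb the difference into neuron $k$.

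Both theorems are proved in Appendix F.

## 7 Conclusion

Well-conditioned one-hidden-layer ReLU classifiers with an output bias can be learned from Gaussian examples in time polynomial in the dimension, the width and the accuracy. The exponents are large, and we have not optimized them. Our proofs do not cover zero output bias or labels drawn from a logistic model. They also do not give polynomial dependence on $\kappa$ when some neurons are invisible.

## A Notation

Constants in $O(\cdot)$ and $\gtrsim$ are absolute. The letter $K$ denotes a quantity $(\Lambda/\tau)^{O(1)}$ that may change from line to line and never depends on $\eta$. Time is counted in real arithmetic, with the usual linear algebra primitives.

Let $w_1^*,\dots,w_d^*$ be the basis dual to $w_1,\dots,w_d$. Property 3.1 gives $\|w_i^*\|\le\kappa$. We have $u_i=(0,w_i^*)$ for $i\ge1$ and $u_0=\theta^{-1}(1,-\sum_ib_iw_i^*)$. Hence all the $\ell_i$, $u_i$, $Q_i$ and $z_iQ_i$ have norm $\Lambda^{O(1)}$.

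The density of $(z_1,\dots,z_d)$ is proportional to $\exp(-\frac12\|\sum_i(z_i-b_i)w_i^*\|^2)$. In particular, each $z_i$ has standard deviation at least $1/\kappa$ given the others.

## B Preliminaries

**Fact B.1 (Isoperimetry [BL96]).** Let $\pi$ be a Gaussian measure with covariance at most $\sigma^2I$, conditioned on a convex set of positive measure. The open $r$-neighborhood of a Borel set $A$ has measure at least $\Phi(\Phi^{-1}(\pi(A))+r/\sigma)$, where $\Phi$ is the standard normal distribution function.

For $0\le t\le1$ we have $\Phi(q+t)-\Phi(q)\gtrsim t\min\{\Phi(q),1-\Phi(q)\}$. Let $f$ be $L$-Lipschitz with $\pi(f=0)=0$. Taking $A=\{f\ge0\}$ gives
$$\pi(-s<f<0)\gtrsim\frac{s}{L\sigma}\min\{\pi(f>0),\pi(f<0)\}\qquad(0<s\le L\sigma).\tag{1}$$

**Fact B.2 ([NJLS09]).** Consider a convex objective on a ball of radius $\rho$, with unbiased subgradients of second moment at most $G^2$. After $n$ steps, averaged projected subgradient descent has expected excess value $O(\rho G/\sqrt n)$.

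**Fact B.3.** For $0<s\le1/(2\Lambda)$, we have $\Pr[|h|\le s]\le\Lambda^{O(1)}\sqrt s$.

*Proof.* If $|h|\le s\le|\theta|/2$, then some $m$ has $|v_m|(z_m)_+\ge1/(2\Lambda^2)$. Fix $m$.

If $|v_m|<\sqrt s$, Markov's inequality bounds the probability of this last event by $2\Lambda^2(\Lambda+1)\sqrt s$. Otherwise, condition on the other pre-activations. The event $\{z_m>0,\ |h|\le s\}$ confines $z_m$ to an interval of length at most $2\sqrt s$, which has probability at most $\kappa\sqrt s$. Now sum over $m$. ∎

## C Properties of Visibility

### C.1 Proof of Theorem 3.4(a)

Condition on $z_i=0$ and fix a unit vector $a=(a_0,a')\perp\ell_i$. The Gaussian variable $a^\top\bar x$ has mean $a_0(1+b_i^2)$ and variance $1-a_0^2(1+b_i^2)$, so its second moment is at least $1$. Hence $\Pr[|a^\top\bar x|\le t]\le\alpha/2$ for some $t\gtrsim\alpha$.

In one of the convex sets $\{a^\top\bar x>t\}$ and $\{a^\top\bar x<-t\}$, both labels have mass at least $\alpha/4$. Otherwise, predicting the majority label on each side would give a halfspace or a constant with error below $\alpha$.

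The function $h$ is $\Lambda^2$-Lipschitz. By (1), that convex set has $\nu_i$-measure $\gtrsim\varphi(b_i)\alpha/\Lambda^2$. On it, $(a^\top\bar x)^2\ge t^2$. ∎

### C.2 Proof of Theorem 3.4(b)

Put $B=\sqrt{2\log(20/\alpha)}$, so that a standard normal exceeds $B$ in absolute value with probability at most $\alpha/10$. Since $\Lambda\le1/\alpha$, powers of $\Lambda$ are absorbed into $\alpha^{O(1)}$.

At least three of the neurons in Property 3.2 differ from $i$. Two of them, $j$ and $l$, have output weights of the same sign. Replacing $h$ by $-h$ if necessary, assume $0<v_j\le v_l$. Let $J=\{i,j,l\}$, and let $z'$ collect the other $d-3$ pre-activations.

**(I) Comparison with a product density.** Let $\mathcal T$ be the set of $z'$ such that $\|z'\|\le\alpha^{-4}$ and $|\mathbb E[z_m\mid z']|\le2B$ for all $m\in J$. This set is convex. Each of these conditional means is Gaussian, with mean $b_m\in[-B,B]$ and variance at most $1$. Also $\mathbb E\|z'\|^2\le2\alpha^{-3}$. Therefore
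$$\Pr\big[z'\in\mathcal T\text{ and }|z_m|\le2B\text{ for all }m\in J\big]\ge1-\alpha.\tag{2}$$

Given $z'$, the precision matrix of $z_J$ is the Gram matrix of $(w_m^*)_{m\in J}$. Its norm is at most $3\kappa^2$. Its determinant is at least $1$, because the conditional variances are at most $1$. So for $z'\in\mathcal T$, the conditional density on $[-5B,5B]^3$ is at least $e^{-O(\kappa^2B^2)}$.

Let $\pi$ be the product of the law of $z'$ with $\mathcal N(0,1)$ in the coordinate $z_l$, conditioned on $\mathcal T\times[-5B,5B]$. The conditioning event has probability at least $1/4$. For $|z_i|,|z_j|\le1$ we obtain
$$\text{(density of }z)\ \ge\ \beta\cdot(\text{density of }\pi\text{ at }(z',z_l)),\qquad\beta=\alpha^{O(\kappa^2)}.\tag{3}$$

**(II) Both labels occur when $z_i=z_j=0$.** There $h$ equals $f=f_0(z')+v_l(z_l)_+$, where $f_0$ collects $\theta$ and the remaining neurons.

Suppose $h_i>0$ at a point with $|z_j|,|z_l|\le2B$. Then $f_0(z')+4Bv_l>0$, so $f>0$ for this $z'$ and all $z_l\in[4B,5B]$. If instead $h_i<0$, then $f_0(z')<0$, so $f<0$ for all $z_l\le0$.

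By (2) and the hypothesis, each case covers a subset of $\mathcal T$ of probability at least $\alpha$. Thus $\pi(f>0)$ and $\pi(f<0)$ are both at least $\alpha^{O(1)}$. Applying (1) with $L=\Lambda^2$ and $\sigma=\sqrt d$ gives
$$\pi(-s<f<0)\ge\alpha^{O(1)}s\qquad(0<s\le1).\tag{4}$$

**(III) The bend is not flat.** Fix a unit vector $a\perp\ell_i$. On $z_i=0$ write $a^\top\bar x=\lambda z_j+c(z',z_l)$ with $c$ affine, and let $\|c\|$ be the norm of its coefficient vector. Expanding $a$ in the basis $(\ell_m)$ and using $\operatorname{dist}(a,\operatorname{span}\ell_i)=1$ gives $\lambda^2+\|c\|^2\ge\alpha^{O(1)}$. Let $I=\int(a^\top\bar x)^2d\nu_i$.

For $-1<z_j<0$ we have $h=f$. Moreover $\int_{-1}^0(\lambda z_j+c)^2dz_j\ge\lambda^2/12$. By (3) and (4),
$$I\ge\alpha^{O(1)}\beta\lambda^2.\tag{5}$$

For $0<z_j<1$ we have $h=f+v_jz_j$. Let $E=\{-\min(v_j,1)<f<0\}$, so that $\pi(E)\ge\alpha^{O(1)}$ by (4). Integrating $\delta(h)$ over $z_j$ gives
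$$I\ge\frac\beta{v_j}\int_E\Big(c-\frac{\lambda f}{v_j}\Big)^2d\pi\ge\frac\beta{v_j}\Big(\frac12\int_Ec^2\,d\pi-\lambda^2\Big).\tag{6}$$

It remains to bound $\int_Ec^2d\pi$. The support of $\pi$ has radius $\alpha^{-O(1)}$. So either the constant term dominates and $|c|\ge\|c\|/4$ on the support, or some linear coefficient of $c$ has magnitude at least $\alpha^{O(1)}\|c\|$. In the second case, before conditioning, $c$ is Gaussian with standard deviation at least $\alpha^{O(1)}\|c\|$. Then $\pi(|c|\le t\|c\|)\le t\alpha^{-O(1)}$ for all $t>0$.

In both cases $\int_Ec^2d\pi\ge\alpha^{O(1)}\|c\|^2$. With (5) and (6), this yields $I\ge\alpha^{O(1)}\beta(\lambda^2+\|c\|^2)\ge\alpha^{O(\kappa^2)}$. Finally, $|v_i|\ge\alpha$. ∎

## D Positive Definiteness: Proof of Theorem 4.1

### D.1 The Loss Depends on Low-order Moments

Let $\mathcal V_m$ be the span of the $\psi_{j,\mathbf n}$ with $|j|,|\mathbf n|\le2m$, normed by the coefficient vector. In the variables $(X_0,x)$ we have $\partial/\partial X_t=X_0^{-1}\partial/\partial x_t$ for $t\ge1$. The derivative in $X_0$, with $X_1,\dots,X_d$ held fixed, is
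$$\frac{\partial\psi_{j,\mathbf n}}{\partial X_0}=\Big(\frac{j-d-|\mathbf n|+\|x\|^2}{X_0}-1+\frac1{X_0^2}\Big)\psi_{j,\mathbf n}.$$
So for bounded $m$, each $\partial/\partial X_t$ and each multiplication by $X_t$ maps $\mathcal V_m$ to $\mathcal V_{m+1}$ with norm $d^{O(1)}$.

Since $\Omega\,dX=\chi(X_0)\gamma(x)\,dX_0\,dx$, we have
$$\langle F,\psi_{j,\mathbf n}\rangle=\mathbb E[yx^{\mathbf n}]\int s^j\chi(s)\,ds.$$
For $\psi\in\mathcal V_9$ we have $\langle DF,\psi\rangle=\langle F,D^*\psi\rangle$ with $D^*\psi\in\mathcal V_{12}$. This proves (a).

### D.2 The Ground-truth Operators

Let $H_i=H-v_i(z_i)_+$, which does not depend on $z_i$. For smooth $g$,
$$(\partial_i-v_i\partial_0)\,g(H)=-v_i\mathbf 1\{z_i<0\}\,g'(H_i),\qquad\text{so}\qquad Q_i\,g(H)=v_i\,\delta(z_i)\,g'(H_i).$$
Letting $g$ tend boundedly to the step function gives
$$Q_iF=v_i\mu_i,\qquad\mu_i=\delta(z_i)\,\delta(H_i).\tag{7}$$
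Here $\delta(H_i)=\partial_0\mathbf 1\{H_i>0\}$ is a nonnegative measure in the variables other than $z_i$. Since $z_i\mu_i=0$, this proves (b).

The measure $\mu_i$ is homogeneous of degree $-2$. Substituting $X=X_0\bar x$ therefore gives, for every quadratic form $q$,
$$\int q\,\Omega\,d\mu_i=\int q(\bar x)\,d\nu_i.\tag{8}$$

### D.3 Isolating One Neuron

**Lemma D.1.** For every $D$, $\ z_i^4Q_i^2DF=24\,v_i\,(D[\ell_i]^\top X)\,\mu_i$.

*Proof.* The commutator $[Q_i,X_t]$ is a first-order operator with constant coefficients. Hence $Q_i^2X_t=X_tQ_i^2+2[Q_i,X_t]Q_i$. By (7),
$$Q_i^2DF=v_i\sum_t\big(X_tQ_iA_t(\nabla)+2[Q_i,X_t]A_t(\nabla)\big)\mu_i.$$
Expand the derivatives using $\nabla=\sum_m\ell_m\partial_m$. We have $z^4\delta^{(r)}(z)=0$ for $r\le3$, and $z^4\delta^{(4)}(z)=24\delta(z)$. After multiplication by $z_i^4$, only the $\partial_i^4$ term of $Q_iA_t(\nabla)$ survives. Its coefficient is $A_t(\ell_i)$. ∎

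To prove (c), let $a$ be the component of $D[\ell_i]$ orthogonal to $\ell_i$. Pair Lemma D.1 with $(a^\top X)\Omega$. Then
$$24\,\tau_i\|a\|^2\le24|v_i|\int(a^\top\bar x)^2d\nu_i=\Big|\Big\langle DF,\ Q_i^2\big(z_i^4(a^\top X)\Omega\big)\Big\rangle\Big|\le\Lambda^{O(1)}\|a\|\,\|\mathcal LD\|.$$
The first step is Definition 3.3. The second uses (8) and $z_i\mu_i=0$. The third holds because the test function is obtained from $\Omega$ by five multiplications and four derivatives, so it lies in $\mathcal V_9$ with norm at most $\Lambda^{O(1)}\|a\|$. ∎

## E Resolvent Methods: Proof of Theorem 5.1

### E.1 The Approximate Kernel

Each $yx^{\mathbf n}$ with $|\mathbf n|\le24$ has variance $O(1)$. So $d^{O(1)}\eta^{-4}$ samples give $\|\widehat{\mathcal L}-\mathcal L\|\le\eta^2$ with probability $0.99$. Assume this event, and let $\Pi$ be the orthogonal projection onto $\mathcal K$.

For $D\in\mathcal K$ we have $\|\mathcal LD\|\le2\eta\|D\|$. Theorem 4.1(c) then gives
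$$\operatorname{dist}(D[\ell_i],\operatorname{span}\ell_i)\le K\eta\|D\|\qquad(D\in\mathcal K,\ \tau_i\ge\tau).\tag{9}$$
If $DF=0$, then $\|\widehat{\mathcal L}D\|\le\eta^2\|D\|$, and so
$$\|D-\Pi D\|\le\eta\|D\|.\tag{10}$$

### E.2 The Resolvent Jumps at Each Visible Hyperplane

**Lemma E.1.** Let $\tau_i\ge\tau$, $z_i(x)=0$ and $\|x\|\le3\Lambda^2$. Put $\Delta=K_0\eta$. Some entry of $R$ differs by at least $1/K_0$ between $x$ and $x^+=x+\Delta w_i$.

*Proof.* Let $q=\ell_i\ell_i^\top$, so that $\langle q,Q_i\rangle=1$. For $D\in\mathcal K$ we have $\langle q,M(x)D\rangle=D[\ell_i]^\top\bar x$. Since $\ell_i^\top\bar x=0$, (9) gives $\|M(x)^\top q\|\le K\eta$. Thus
$$\langle q,R(x)^{-1}q\rangle=\|q\|^2+\eta^{-2}\|M(x)^\top q\|^2\le K_1,$$
where $K_1=(\Lambda/\tau)^{O(1)}$ does not depend on $K_0$. By Cauchy–Schwarz, $\langle Q_i,R(x)Q_i\rangle\ge1/K_1$.

Now apply (10) to $z_iQ_i$. It gives $\Delta Q_i=M(x^+)\Pi(z_iQ_i)+e$ with $\|e\|\le\Lambda^{O(1)}\eta$. Since $\|R^{1/2}M\|\le\eta$ and $\|R\|\le1$,
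$$\|R(x^+)^{1/2}Q_i\|\le\Lambda^{O(1)}\eta/\Delta=\Lambda^{O(1)}/K_0.$$
For $C$ large, $\langle Q_i,(R(x)-R(x^+))Q_i\rangle\ge1/(2K_1)$. Both $\|Q_i\|$ and $\dim\mathcal Q$ are $\Lambda^{O(1)}$. So some entry changes by at least $1/(K_1\Lambda^{O(1)})\ge1/K_0$. ∎

### E.3 The Resolvent Varies Slowly on Average

**Lemma E.2.** Let $p=\dim\mathcal Q$. Every entry $r$ of $R$ satisfies $\|\nabla r\|\le1/\eta$ and has total variation at most $10p$ on every line.

*Proof.* The derivative $M'$ along a unit direction has norm at most $1$. We have $R'=-\eta^{-2}R(M'M^\top+MM'^\top)R$ and $\|M^\top R\|\le\eta/2$. This gives the first claim.

On a line, Cramer's rule writes $r$ as a ratio of polynomials of degree at most $2p$ with positive denominator. So $r$ has at most $4p+1$ monotone pieces. Also $|r|\le1$. ∎

### E.4 Analysis of the Probes

Let $G(x)=\max_r\|\nabla r(x)\|$. Let $G_i^\perp(x)$ be the same maximum for the components orthogonal to $w_i$. Put $V=10p^3d$. The one-dimensional conditional densities of a probe are at most $1$. Summing Lemma E.2 over the entries and over an orthonormal basis gives
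$$\mathbb E\,G\le V,\qquad\mathbb E[G_i^\perp\mid z_i=s]\le V\quad\text{for every }s.\tag{11}$$

Fix $i$ with $\tau_i\ge\tau$. Write a probe as $x'+sw_i$ with $z_i(x')=0$. Then $x'$ and $s$ are independent, $\|x'\|\le3\Lambda^2$ with probability at least $1/2$, and the density of $s$ on $[0,\Delta]$ is at least $1/(8\Lambda)$.

For each $x'$ with $\|x'\|\le3\Lambda^2$, Lemma E.1 gives $\int_0^\Delta G\,ds\ge1/K_0$. The part where $G<T$ contributes at most $T\Delta=1/(2K_0)$. Since $G\le1/\eta$, the set of $s\in[0,\Delta]$ with $G\ge T$ has length at least $\eta/(2K_0)$.

Measure pairs $(x',s)$ by the law of $x'$ times Lebesgue measure on $[0,\Delta]$. The pairs just found have measure at least $\eta/(4K_0)$. By (11), the pairs with $G_i^\perp>8K_0^2V$ have measure at most $\eta/(8K_0)$. So with probability at least $\eta/(64\Lambda K_0)$, a probe satisfies
$$\|x'\|\le3\Lambda^2,\qquad0\le s\le\Delta,\qquad G\ge T,\qquad G_i^\perp\le8K_0^2V.$$
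Such a probe produces an output. The component of $\hat w$ orthogonal to $w_i$ has norm at most $16K_0^4V\eta$. Since $w_i^\top x=s-b_i$, the pair $(\hat w,\hat b)$ is within $K\eta$ of $\pm(w_i,b_i)$.

With the stated number of probes, every such $i$ is found with probability $0.99$. By (11), a probe produces an output with probability at most $V/T\le K\eta$. So the expected number of outputs is at most $K$, and Markov's inequality finishes the proof. ∎

## F Global Guarantees

### F.1 Proof of Theorem 6.1

Write $\tilde y=2y-1$.

**Claim F.1.** Suppose some linear combination $g$ of $1,x_1,\dots,x_d$ and the $(z_i)_+$ with $\tau_i\ge\tau$ has coefficient norm $\Lambda^{O(1)}$ and hinge loss at most $\epsilon/2$. Then Algorithm 2 succeeds with probability $0.9$ in time $(\Lambda/\tau)^{O(1)}$.

*Proof.* Replace each $(z_i)_+$ by its approximation from Theorem 5.1. When the orientation is reversed, use $(z_i)_+=(-z_i)_++z_i$. The coefficient norm stays $\Lambda^{O(1)}$. The loss changes by at most $K\eta$, and we choose $\eta$ to make this at most $\epsilon/4$.

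The feature vector has second moment at most $K$. By Fact B.2 and Markov's inequality, $K$ steps give excess loss at most $\epsilon/4$ with probability $0.99$. The hinge loss bounds the classification error. ∎

By Fact B.3, fix $s=\Lambda^{-O(1)}$ with $\Pr[|h|\le s]\le\epsilon/4$. Part (b) follows from the claim with $g=h/s$.

For part (a), let $\alpha=\Lambda^{-C'}$ for a large absolute constant $C'$. Let $B=\sqrt{2\log(20/\alpha)}$, and let $\tau=\alpha^{O(\kappa^2)}$ be the bound of Theorem 3.4(b). We build a function $h^\flat$ from $h$ by treating each neuron under the first rule that applies to it.

1. If $|b_i|>B$, replace $(z_i)_+$ by $z_i$ when $b_i>0$ and by $0$ when $b_i<0$. Call the event that this changes the value *bad*. It has probability at most $\alpha$.
2. If $|v_i|<\alpha$, delete the neuron.
3. If $\Pr[\sigma h_i>0]<2\alpha$ for some sign $\sigma$, replace $(z_i)_+$ by $z_i$.
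4. Otherwise keep the neuron. By Theorem 3.4(b), $\tau_i\ge\tau$.

Consider a neuron under rule 3. If $\sigma v_i<0$, then $\sigma h\le\sigma h_i$, so $\Pr[\sigma h>0]<2\alpha$. The constant $g=-\sigma$ then has loss at most $4\alpha$, and the claim applies.

We may therefore assume $\sigma v_i>0$ for every neuron under rule 3. Call the event $\{z_i<0,\ v_ih>0\}$ bad. On it $h=h_i$, so its probability is below $2\alpha$. The replacement changes $h$ only when $z_i<0$, and then by $v_iz_i$. Outside the bad event, this change almost surely has the same sign as $h$.

The bad events have total probability at most $2k\alpha$. Outside them,
$$\tilde y\,h^\flat\ge|h|-\alpha\sum_i|z_i|\qquad\text{almost surely}.$$
On them we use Cauchy–Schwarz and $\mathbb E(h^\flat)^2\le\Lambda^{O(1)}$. Altogether,
$$\mathbb E\big(1-\tilde y\,h^\flat/s\big)_+\le\Pr[|h|\le s]+\Lambda^{O(1)}\sqrt\alpha,$$
where the exponent does not depend on $C'$. For $C'$ large this is at most $\epsilon/2$. The claim applies with $g=h^\flat/s$ and $\tau=\Lambda^{-O(\kappa^2)}$. ∎

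### F.2 Proof of Theorem 6.2

Run Algorithm 1 with $\eta$ a sufficiently small power of $\tau/\Lambda$. Since $b=0$, we have $u_0=(1/\theta,0)$.

**(I) Removing spurious outputs.** For each output put $\xi=(0,\hat w)$. Keep it if
$$\operatorname{dist}(D[\xi],\operatorname{span}\xi)\le K\eta\|D\|\quad\text{for all }D\in\mathcal K.$$
This test is a single operator norm computation. The map $\xi\mapsto D[\xi]$ is $2\|D\|$-Lipschitz on the unit sphere. So by (9), the approximations from Theorem 5.1 pass for a suitable $K$.

Let $\xi$ be any survivor. By (10), the same bound holds, with a larger $K$, for every $D$ with $DF=0$. Write $\hat w=\sum_j\xi_jw_j$ and choose $j$ with $|\xi_j|\ge1/d$.

If $j>k$, then $D=z_0\partial_j^2$ annihilates $F$. But $D[\xi]=\xi_j^2\ell_0$ is orthogonal to $\xi$ and has norm at least $\Lambda^{-3}$, which is impossible for small $\eta$. Thus $j\le k$.

For $D=z_jQ_j$ we have $D[\xi]=\xi_j^2\ell_j$, because $u_0^\top\xi=0$. Hence $\hat w$ is within $K\eta$ of $\pm w_j$. Distinct neurons are at least $1/\kappa$ apart, even up to sign. Clustering the survivors therefore gives exactly one estimate of each $\pm w_i$. The pseudoinverse then gives the corresponding $\pm w_i^*$ to within $K\eta$.

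**(II) Orientations and output weights.** Let $S_i=\mathbb E[(z_i)_+\delta(h)]$. On $\{h=0\}$ we have $x^\top\nabla h=-\theta$. Also $w_i^{*\top}\nabla h=v_i\mathbf 1\{z_i>0\}$. Gaussian integration by parts gives
$$\mathbb E\big[y\,(z_i)_+(d+1-\|x\|^2)\big]=\theta S_i,\qquad\mathbb E\big[y\big((z_i)_+\,w_i^{*\top}x-\mathbf 1\{z_i>0\}\big)\big]=v_iS_i.\tag{12}$$
If $(w_i,w_i^*)$ is replaced by $(-w_i,-w_i^*)$, the second expectation becomes $0$.

We bound $S_i$ from below. Let $\omega=(z_i)_+\delta(H)$. This is a nonnegative measure, homogeneous of degree $0$, so $\int\Omega\,d\omega=S_i$. Let $U=\partial_i-v_i\partial_0$. Since $UH=0$ on $\{z_i>0\}$ and $Uz_i=1$, we have $U^2\omega=\mu_i$.

Take a unit vector $a\perp\ell_i$ and write $U^2((a^\top X)^2\Omega)=q\,\Omega$. By (8) and Cauchy–Schwarz,
$$\frac\tau\Lambda\le\int q\,\Omega\,d\omega\le S_i^{1/2}\Big(\int q^2\Omega\,d\omega\Big)^{1/2}.$$
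The last integral equals $-\int F\,(z_i)_+\,\partial_0(q^2\Omega)\,dX$, which is at most $\Lambda^{O(1)}$. So $S_i\ge1/K$. The same integration by parts gives $\int q\,\Omega\,d\omega\le\Lambda^{O(1)}$, and hence $|v_i|\ge1/K$.

Both quantities in (12) therefore have magnitude at least $1/K$. Using the estimated vectors changes them by at most $K\eta$, and $K\eta^{-2}$ fresh samples estimate all of them to within $\eta$ with probability $0.99$. The second quantity identifies the orientation of $w_i$. The first then gives the sign of $\theta$, and their ratio gives $v_i/\theta$ to within $K\eta\le\epsilon$. ∎
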